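# Prior-Free Scheduling with Job Size Estimates of Unknown Quality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean response time in an M/G/1 queue whose scheduler sees an estimate of each job's size but does not know how good the estimates are. Scully, Grosof, and Mitzenmacher gave uniform guarantees for estimates with bounded multiplicative error. They left open whether a policy can stay competitive with the Gittins policy when estimates are bad, and what can be achieved under unbounded errors such as Gaussian noise.

We answer both questions with one randomized policy. It knows neither the arrival rate nor any distribution, and it forgets all of its data whenever the system empties. We assume only that size–estimate pairs are i.i.d. and that sizes have no atoms. Our benchmark is the best rank function for the instance among those that are *monotone*, meaning that a larger estimate never postpones a job's demotion. The policy is within a factor $1+O(\varepsilon)$ of this benchmark, plus $\mathrm{poly}(1/\varepsilon)\cdot\frac1\rho\ln\frac1{1-\rho}\cdot\mathbf E[S]$, where $\varepsilon$ is its only parameter, $\rho$ is the load, and $\mathbf E[S]$ is the mean size.

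It follows that the policy is within a universal constant factor of the best blind policy however bad the estimates are. Under log-concave noise, including Gaussian and log-normal errors, it is within a universal constant factor of the optimal policy that knows the joint distribution. For sizes of finite variance, both factors fall to $1+O(\varepsilon)$ in heavy traffic.

## 1 Introduction

A scheduler that is handed job size estimates must decide how far to believe them. If they are exact, it should run Shortest Remaining Processing Time (SRPT). If they are unrelated to the sizes, it should ignore them and run the Gittins policy, the best *blind* policy. In between, the best policy is a version of Gittins that weighs each job's estimate against the service it has received. Computing that policy requires the joint distribution of the size $S$ and the estimate $Z$, which is seldom known and which changes whenever the predictor does.

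Scully, Grosof, and Mitzenmacher [18] showed that the distribution is not needed when $Z\in[\beta S,\alpha S]$ always holds. Their policy, SRPT with Bounce (SRPT-B), is then within a factor $3.5\alpha/\beta$ of SRPT. Without bounded errors, no policy is within a constant factor of SRPT, so another benchmark is required. They raised two questions.

- Can a policy that benefits from good estimates also be *robust*, in the sense of staying close to blind Gittins when the estimates are bad?
- What can be guaranteed when errors are usually small but unbounded, as with Gaussian noise?

We treat these as cases of a single question. *How well can a scheduler that knows nothing compete with one that knows exactly how to use the estimates?*

We show that it can compete almost perfectly in heavy traffic when sizes have finite variance, and within a constant factor always, provided the competitor reads the estimates monotonically. Our policy is *Foreground-Background with Scouts* (FB-S). It sends a few randomly chosen jobs ahead of the others, and it uses them to learn which jobs to postpone. All learning takes place inside a single busy period, so its full cost appears in the steady-state mean response time $\mathbf E[T]$. For i.i.d. pairs $(S,Z)$ with $S$ atomless, and for every monotone policy $\pi$, we prove

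$$\mathbf E[T_{\text{FB-S}}]\le(1+O(\varepsilon))\,\mathbf E[T_\pi]+\varepsilon^{-O(1)}\Big(\frac1\rho\ln\frac1{1-\rho}\Big)\mathbf E[S].$$

Blind Gittins is always monotone, which answers the first question. Under log-concave noise the fully informed optimal policy is monotone, which answers the second.

Section 2 defines the model and the policy, Section 3 states the results, and Section 4 outlines the proof.

### 1.1 Related Work

The closest work is [18]. Down [6] posed scheduling with estimation errors as an open problem. Mitzenmacher [12] derived response time formulas for several policies that use estimates, and Dell'Amico et al. [5] studied log-normal errors by simulation. The survey of Mitzenmacher and Shahout [13] asks how to monitor a predictor that may be poor, and whether leaving the class of fixed rank functions improves the guarantees. Our result bears on both questions.

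Several papers construct Gittins from imperfect knowledge. Moseley et al. [14] start from approximately correct distributions. Ramakrishna et al. [16] and Gast et al. [7] start from a given sample of complete job sizes, and they show convergence to the best blind policy as the sample grows. In our setting there are estimates to interpret, the sample is censored by the schedule itself, and the delay incurred while collecting it counts. The Randomized Multilevel Feedback policy (RMLF) needs no prior knowledge, and Bansal et al. [2] bound its ratio to SRPT by a logarithm of $1/(1-\rho)$ in heavy traffic. Chen and Dong [4] and Liu et al. [11] obtain order-optimal heavy-traffic performance from coarse size information, using thresholds tuned to the distribution and the load.

For adversarial inputs with multiplicative error $\mu$, the best competitive ratio is now known to be $\Theta(\mu)$ [1, 8, 9]. This gives no guarantee for unbounded errors. When all jobs are present initially, tradeoffs between consistency and robustness are well understood [3, 15]. The standard device there is to divide the server between two algorithms, which is not available at loads near 1.

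We borrow several ideas. Trading the number of postponed jobs against the work they carry underlies the Gittins game [17] and the two-class policies of [4, 11]. That nondecreasing ranks lose little was observed in [21]. Shifting to the right in order to tolerate distributional error appears in [7, 14]. The speed of our scouts resembles the speed-augmentation result of Kalyanasundaram and Pruhs [10].

## 2 Model and Preliminaries

Jobs arrive to a preemptive single server as a Poisson process of rate $\lambda$. Their sizes and estimates $(S_j,Z_j)$ are i.i.d. copies of $(S,Z)$. Throughout, $S$ is positive and has no atoms, $Z$ is any real random variable, and $\rho=\lambda\mathbf E[S]<1$. The scheduler sees a job's estimate on arrival and learns its size on completion. A job's *age* is the service it has received. We write $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$.

**Definition 2.1.** A policy is *prior-free* if it is work-conserving, its description involves neither $\lambda$ nor the distribution of $(S,Z)$, and its decisions depend only on its own coin flips and on what it has seen in the current busy period.

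Number the jobs of a busy period $1,\dots,\nu$, so that $\mathbf E[\nu]=1/(1-\rho)$. By renewal-reward, a prior-free policy has

$$\mathbf E[T]=\mathbf E\Big[\sum_{j\le\nu}T_j\Big]\Big/\mathbf E[\nu].\tag{1}$$

Our benchmarks may depend on $\lambda$ and on the joint distribution.

**Definition 2.2.** A *rank policy* is given by a real function $\mathrm{rank}(z,a)$ of estimate and age that is upper semicontinuous in $a$. It serves the job of least rank, breaking ties in arrival order [20]. It is *monotone* if, for every $r$, the age
$$\tau_{\ge r}(z)=\inf\{a:\mathrm{rank}(z,a)\ge r\}$$
is nonincreasing in $z$.

Monotonicity does not restrict how the rank varies with age. Every rank policy that ignores $z$ is monotone. So are the three implementable policies of [18], whose ranks are $z-a$, $z$, and $|z-a|\wedge z$.

**Definition 2.3.** Let $\bar F_z(a)=\mathbf P[S>a\mid Z=z]$. Estimates are *ordered* if the conditional size increases with $z$ in the hazard rate order. That is, $\bar F_z(b)\bar F_{z'}(a)\le\bar F_{z'}(b)\bar F_z(a)$ for $a\le b$ and for $z\le z'$ in a set containing $Z$ almost surely.

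Let $\xi$ have a log-concave density. Estimates are ordered if $Z=S+\xi$ or $Z=Se^\xi$ with $\xi$ independent of $S$, or if $S=Ze^\xi$ with $\xi$ independent of $Z$. In each case the conditional distributions have monotone likelihood ratios, which implies the hazard rate order [22]. This covers Gaussian errors, log-normal errors [5], and the exponential and uniform models of [12].

**Definition 2.4.** A *cutoff* is a nonincreasing function $\tau:\mathbb R\to[0,\infty]$. A *rule* is a random cutoff $\tau(\cdot,U)$, where $U$ is an independent uniform variable attached to the job. The rule *catches* the job if $S>\tau(Z,U)$, and it *saves* work $(S-\tau(Z,U))^+$. We usually omit the arguments of $\tau$.

The Foreground-Background (FB) policy uses a job's age as its rank. Our policy modifies FB as follows. Its parameter $\varepsilon$ is the reciprocal of a power of two.

**Definition 2.5 (FB-S).** *Epoch* $k\ge0$ consists of jobs $2^k,\dots,2^{k+1}-1$ of the current busy period. Each job is independently a *scout* with probability $\varepsilon$. For $k\ge2$, the *sample* for epoch $k$ is the set of scouts of epoch $k-2$. When job $2^k-1$ arrives, the policy does the following.

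1. **Censor.** Let $A$ be the least age of an unfinished sample job, or $\infty$ if there is none. For each sample job $i$, the value $\hat s_i=S_i\wedge A$ is known. Let $\hat y_h$ be the $h$th largest of these values.
2. **Fit.** For a rule $\sigma$, let $\hat C(\sigma)$ be the number of pairs $(\hat s_i,Z_i)$ it catches and let $\hat G(\sigma)$ be the total work it saves on them, both averaged over $U$. Choose rules $\sigma_1\ge\sigma_2\ge\cdots$ such that $\sigma_h$ maximizes $\hat G$ subject to $\hat C\le h/\varepsilon$. Lemma 5.4 shows that this is possible.
3. **Shift.** For each $h$ up to the sample size, let $\tau_h=\sigma_h+\hat y_h/\lceil h^{1/4}\rceil$.

A job of epoch $k$ has the following rank at age $a$:
$$\varepsilon^3a\ \text{ if it is a scout},\qquad\qquad a\vee\max\{\hat y_h:\tau_h(Z,U)\le a\}\ \text{ otherwise}.$$
Epochs 0 and 1 have no rules, and an empty maximum is zero. The job of least rank is served. Ties are handled as in FB, so tied jobs whose ranks are rising share the server.

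## 3 Description of Main Results

Let
$$L=\Big(\frac1\rho\ln\frac1{1-\rho}\Big)\mathbf E[S].$$

**Theorem 3.1 (Performance of FB-S).** *There are universal constants $c$ and $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. In every M/G/1 with atomless sizes, for every joint distribution of sizes and estimates, and for every monotone policy $\pi$,*
$$\mathbf E[T_{\text{FB-S}}]\le(1+c\varepsilon)\,\mathbf E[T_\pi]+\varepsilon^{-c}L.$$

Write Gittins for the optimal policy that ignores estimates. Write Gittins-E for the optimal policy that uses them and knows the joint distribution.

**Theorem 3.2 (Robustness, Graceful Degradation, and Noise).** *In the setting of Theorem 3.1, the bound $\mathbf E[T_{\text{FB-S}}]\le(1+c\varepsilon)B+\varepsilon^{-c}L$ holds for each of the following benchmarks:*

*(a) $B=\mathbf E[T_{\text{Gittins}}]$, for every joint distribution;*

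*(b) $B=\frac\alpha\beta\mathbf E[T_{\text{SRPT}}]$, if $Z\in[\beta S,\alpha S]$ for some $\alpha\ge\beta>0$;*

*(c) $B=\mathbf E[T_{\text{Gittins-E}}]$, if the estimates are ordered.*

*In each case, and also for $B=\mathbf E[T_\pi]$ with $\pi$ monotone:*

*(d) for fixed $\varepsilon$, the ratio $\mathbf E[T_{\text{FB-S}}]/B$ is bounded by a constant independent of the load and the distribution;*

*(e) for a fixed distribution with $\mathbf E[S^2]<\infty$, we have $\limsup_{\rho\to1}\mathbf E[T_{\text{FB-S}}]/B\le1+c\varepsilon$.*

### 3.1 Discussion of Our Results

A policy with unlimited memory could spend any finite time estimating the distribution, and a steady-state average would never show the cost. Forgetting the data after every busy period rules this out. It also means that our bounds apply to each busy period separately, through (1). They remain valid if the predictor, the size distribution, and the arrival rate are all replaced whenever the system empties.

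The results have limits. The coefficient $\varepsilon^{-c}$ is large, and we have not tried to reduce it. For very heavy tails, $L$ can be of the same order as the benchmark, and we then obtain only a constant factor. FB-S also does not reduce to SRPT when estimates are exact, as SRPT-B does. Some loss of this kind is necessary: Appendix A shows that no prior-free policy is both robust and exactly optimal under exact estimates. Appendix B shows that the monotonicity assumption cannot be dropped.

## 4 Proof Overview

### 4.1 One Curve Determines the Benchmark

Suppose we may postpone a fraction $p$ of the jobs. Let $\gamma(p)$ be the largest spare capacity that a rule can create by doing so. Let $v(p)$ be the contribution to $\mathbf E[S^2]$ from all but the largest $p$ fraction of jobs. With $\lambda=1$, a job at quantile $p$ of the priority order waits at least about $v(p)/(2\gamma(p)^2)$. Integrating over $p$ gives a lower bound $\Phi$ for every monotone policy.

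### 4.2 Matching the Curve

We associate $p$ with the rank $y$ for which $\mathbf P[S>y]=\varepsilon p$. The FB part of the policy ensures that no job does much work below rank $y$, whatever the estimates say. It sends only an $\varepsilon p$ fraction of jobs above $y$. This leaves nearly all of the budget $p$ for the fitted rules.

We show that the rules rarely overspend this budget, even when the sample is tiny. We also show that they attain nearly the spare capacity $\gamma(p)$ once the sample is large enough. The shift in step 3 is what prevents overfitting.

### 4.3 Paying for the Learning

Suppose the jobs near quantile $p$ contribute a large amount $w^2$ to $\Phi$. They then wait through about $w^2/p$ arrivals, whereas learning a good rule takes roughly $\mathrm{polylog}(w)/p$ arrivals. Thus learning is fast exactly where it matters. The losses at the remaining quantiles add up to a logarithmic term.

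There is a possible circularity, since we must serve jobs in order to learn which jobs to postpone. Scouts remove it. A scout reaches age $y$ while other jobs are held at age $\varepsilon^3y$, and holding them there creates enough spare capacity without any learning.

## 5 Background on M/G/1 Scheduling Theory

FB-S is unaffected by a change of time unit, so **from now on we take $\lambda=1$**. Let $\delta=1-\rho$, so that $L=\ln(1/\delta)$. The notation $O(\cdot)$ hides universal constants, and $X\lesssim Y$ means $X\le\varepsilon^{-O(1)}Y$. We assume that $\varepsilon$ is smaller than a suitable universal constant.

### 5.1 Optimal Policies

**Proposition 5.1 ([19]).** *Among all policies that observe estimates and ages, mean response time is minimized by the rank policy*
$$\mathrm{rank}(z,a)=\inf_{b>a}\frac{\int_a^b\bar F_z(t)\,dt}{\bar F_z(a)-\bar F_z(b)}.$$

This is Gittins-E, and Gittins is the case of constant $Z$. We give rank 0 to the unreachable states, where $\bar F_z(a)=0$. The rank is upper semicontinuous in $a$. Indeed, each ratio is right-continuous, and it is left-continuous except at atoms. Just before an atom or the end of the support, the rank tends to 0.

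**Proposition 5.2 ([24, Theorem 5.8]).** $\mathbf E[T_{\text{SRPT}}]\ge L$.

### 5.2 A Lower Bound via the Tagged Job Method

Fix a rank policy, and let $\tau_{>r}=\inf_{r'>r}\tau_{\ge r'}$. A job's *peak* is $r=\sup_{a<S}\mathrm{rank}(Z,a)$. We regard a supremum that is not attained as infinitesimally smaller than one that is. For a job with peak $r$, let $\tau^{\rm new}=\tau_{\ge r}$. Let $\tau^{\rm old}$ be $\tau_{>r}$ if the peak is attained, and $\tau_{\ge r}$ otherwise.

The next bound keeps one term of the formula in [20, Theorem 5.5]. We include the argument because it needs no further regularity of the rank function.

**Proposition 5.3.** *Given its peak, a tagged job has expected response time at least*
$$\frac{\mathbf E[(S\wedge\tau^{\rm old})^2]}{2\,(1-\mathbf E[S\wedge\tau^{\rm old}])\,(1-\mathbf E[S\wedge\tau^{\rm new}])}.$$

*Proof.* Let $V$ be the service needed to bring every job present at the tagged job's arrival to age $S\wedge\tau^{\rm old}$. It is at least the workload of an M/G/1 with sizes $S\wedge\tau^{\rm old}$, whose mean is given by the Pollaczek–Khinchine formula.

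Consider the moment the tagged job is first served at its peak rank, or its completion if the peak is not attained. By then, every earlier job has reached age $S\wedge\tau^{\rm old}$, and every later arrival has reached age $S\wedge\tau^{\rm new}$. In the unattained case this uses $\sup_{r'<r}\tau_{\ge r'}=\tau_{\ge r}$, which follows from upper semicontinuity. The response time is therefore at least a busy period with initial work $V$ and job sizes $S\wedge\tau^{\rm new}$. That busy period has mean $\mathbf E[V]/(1-\mathbf E[S\wedge\tau^{\rm new}])$. ∎

### 5.3 Useful Lemmas

The first lemma is an instance of the lattice argument of Topkis [23].

**Lemma 5.4.** *The nested rules in step 2 of Definition 2.5 exist.*

*Proof.* Rounding a cutoff down to the nearest element of $\{0,\hat s_1,\hat s_2,\dots\}$ preserves $\hat C$ and does not decrease $\hat G$. So the least concave majorant of the achievable pairs $(\hat C,\hat G)$ is piecewise linear, and its vertices are attained by cutoffs. It is nondecreasing, because the zero cutoff maximizes both coordinates. List these cutoffs as $\omega_0,\omega_1,\dots$ in order of increasing $\hat C$. Each $\omega_i$ maximizes $\hat G-r_i\hat C$, for some prices $r_0>r_1>\cdots$.

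Since $\hat C$ and $\hat G$ are sums over sample points,
$$(a,b):=(\hat C,\hat G)(\omega_i\wedge\omega_{i-1})-(\hat C,\hat G)(\omega_i)=(\hat C,\hat G)(\omega_{i-1})-(\hat C,\hat G)(\omega_i\vee\omega_{i-1}).$$
Here $a\ge0$, and optimality gives $r_{i-1}a\le b\le r_ia$. Hence $a=b=0$. We may therefore replace each $\omega_i$ in turn by $\omega_i\wedge\omega_{i-1}$, which makes the cutoffs nested.

For a budget between two vertices, use $\omega_i$ when $U$ is below the appropriate weight and $\omega_{i-1}$ otherwise. For a budget beyond the last vertex, use the last cutoff. These rules are nested and optimal. ∎

The second lemma says that a small shift makes sample counts reliable for all rules at once.

**Lemma 5.5.** *Take $m$ i.i.d. points $(S_i,Z_i)$ from any distribution with $S_i\ge0$. Fix $y>0$ and an integer $M\ge1$, and let $d=y/M$. For a rule $\sigma$, let $C(\sigma)$ be the number of points with $S_i\wedge y>\sigma(Z_i,U)$, averaged over $U$. Let $\bar C(\sigma)=m\,\mathbf P[S_1\wedge y>\sigma(Z_1,U)]$. There is a function $\Delta\ge0$ of the points, with $\mathbf E[\Delta^4]\lesssim M^4$, such that every rule $\sigma$ satisfies*
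$$C(\sigma+d)\le(1+\varepsilon)\bar C(\sigma)+\Delta,\qquad(1-\varepsilon)\bar C(\sigma+d)\le C(\sigma)+\Delta.$$

*Proof.* By averaging, it suffices to treat cutoffs. Round $\sigma$ up to a multiple of $d$, obtaining $\sigma^\circ$ with $\sigma\le\sigma^\circ\le\sigma+d$. The event $\{S\wedge y>\sigma^\circ(Z)\}$ is the disjoint union, over $0\le i<M$, of the events
$$\{id<S\wedge y\le(i+1)d,\ Z\in J_i\},$$
where $J_i=\{z:\sigma^\circ(z)\le id\}$ is an upper half-line.

For each $i$, let $\Delta_i$ be the supremum, over all upper half-lines $J_i$, of $|\text{count}-\text{mean}|-\varepsilon\cdot\text{mean}$ for this event. Let $\Delta=\sum_i\Delta_i$. Then $|C(\sigma^\circ)-\bar C(\sigma^\circ)|\le\varepsilon\bar C(\sigma^\circ)+\Delta$, which gives both inequalities.

For fixed $i$ the events are nested. So $\Delta_i$ is stochastically at most $\sup_u(|N(u)-u|-\varepsilon u)$, where $N(u)$ counts how many of $m$ uniform points in $[0,m]$ lie below $u$. For integer $u$, Bernstein's inequality gives
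$$\mathbf P[|N(u)-u|>\varepsilon u+t]\le2e^{-\varepsilon(\varepsilon u+t)/3}.$$
Passing to real $u$ adds at most 2 to the supremum. Summing over $u$ gives $\mathbf P[\Delta_i>t+2]\lesssim e^{-\varepsilon t/3}$, so $\mathbf E[\Delta_i^4]\lesssim1$. Minkowski's inequality completes the proof. ∎

## 6 Monotone Policies

For a rule $\tau$, let $\theta(\tau)=\mathbf P[S>\tau]$ and $G(\tau)=\mathbf E[(S-\tau)^+]$. For $p\ge0$, define
$$x(p)=\inf\{x\ge0:\mathbf P[S>x]\le p\},\qquad v(p)=\mathbf E[S^2\mathbf 1(S\le x(p))],$$
$$\gamma(p)=\delta+\sup\{G(\tau):\theta(\tau)\le p\},\qquad\Gamma(p)=\delta+\mathbf E[S\mathbf 1(S>x(p))].$$
Since $S$ is atomless, $\mathbf P[S>x(p)]=p\wedge1$. For $p\ge1$ we have $x(p)=v(p)=0$. Also $\delta\le\gamma\le\Gamma\le1$.

A mixture of rules is a rule, so $\gamma$ is concave and nondecreasing. In particular, $\gamma(p)/p$ is nonincreasing. Splitting the saved work at any age $x$ gives
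$$\gamma(p)\le\delta+px+\mathbf E[(S-x)^+].\tag{2}$$

Finally, let
$$\Phi=\frac12\int_0^1\frac{v(p)}{\gamma(p)^2}\,dp.$$
This is finite, because Markov's inequality gives $\int_0^1v(p)\,dp\le\mathbf E[S]^2$.

### 6.1 The Lower Bound

**Proposition 6.1.** *Every monotone policy $\pi$ has $\mathbf E[T_\pi]\ge\Phi$.*

*Proof.* Condition on the tagged job's peak. Let $p_1$ be the probability that a job has a larger peak, and let $p_2$ be the probability that it has a peak at least as large. By monotonicity, $\tau^{\rm old}$ and $\tau^{\rm new}$ are cutoffs. They satisfy $\theta(\tau^{\rm old})\le p_1$ and $\theta(\tau^{\rm new})\le p_2$. Counting only uncaught jobs gives $\mathbf E[(S\wedge\tau^{\rm old})^2]\ge v(p_1)$. So the bound of Proposition 5.3 is at least $v(p_1)/(2\gamma(p_1)\gamma(p_2))$.

On $[p_1,p_2]$, the concave function $\gamma$ lies above its chord. Hence the average of $1/\gamma^2$ on this interval is at most $1/(\gamma(p_1)\gamma(p_2))$. Since $v$ is nonincreasing, the tagged job's expected response time is at least the average of $v/(2\gamma^2)$ on $[p_1,p_2]$. When the peak is random, a uniform point of $[p_1,p_2]$ is uniform on $[0,1]$. ∎

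### 6.2 Summing over Quantiles

Our error terms will be expressed through
$$w(p)=\frac{\sqrt{p\,v(p)}}{\gamma(p)},\qquad D(p)=\frac{p\,x(p)}{\gamma(p)}.$$
Both vanish for $p\ge1$.

**Lemma 6.2.** *For every $b>0$, summing over $p\in\{b2^i:i\in\mathbb Z\}$ gives*
$$\sum_p\big(w(p)+D(p)+D(p)^4\big)=O\big(L+\sqrt{L\Phi}\big).$$

*Proof.* Since $v/\gamma^2$ is nonincreasing, $\sum_pw(p)^2\le4\Phi$. Below we take $p<1$.

*Step 1: $D$ is at most logarithmic in $w$.* The constant cutoff $x(2p)$ catches at most a $2p$ fraction of jobs, and it saves at least $p(x(p)-x(2p))$. Therefore
$$x(p)-x(2p)\le\gamma(2p)/p\le2\gamma(p)/p.$$
Since $\gamma(p)/p$ is nonincreasing, iterating gives $x(p)-x(2^kp)\le2k\gamma(p)/p$. We also have $v(p)\ge(2^k-1)\,p\,x(2^kp)^2$. Hence, for every $k\ge1$,
$$D(p)\le2k+w(p)/\sqrt{2^k-1}.$$
Taking $2^k$ of order $2+w^2$ shows that $D=O(\log(2+w))$. Consequently $D+D^4=O((1\wedge D)(1+w))$.

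*Step 2: summing $D$.* The constant cutoff $x(p)$ shows that
$$\Gamma(p)=\delta+\mathbf E[(S-x(p))^+]+p\,x(p)\le\gamma(p)(1+D(p)).$$
Also $\Gamma(p)-\Gamma(p/2)\ge p\,x(p)/2$. So
$$1\wedge D(p)\le\frac{2D(p)}{1+D(p)}\le\frac{2p\,x(p)}{\Gamma(p)}\le4\ln\frac{\Gamma(p)}{\Gamma(p/2)}.$$
The sum telescopes, giving $\sum(1\wedge D)\le4L$. By Step 1 and Cauchy–Schwarz, $\sum(D+D^4)=O(L+\sqrt{L\Phi})$.

*Step 3: summing $w$.* Let $f(p)=\gamma(2p)/\gamma(p)-1\in[0,1]$. Then $\sum f^2\le\sum2\ln(1+f)\le2L$. From $v(p)\le v(2p)+p\,x(p)^2$ we obtain
$$w(p)\le\frac{1+f(p)}{\sqrt2}\,w(2p)+D(p).$$
Sum this over $p\ge p_{\min}$, rearrange, and let $p_{\min}\to0$. This gives
$$(1-2^{-1/2})\sum w\le\sqrt{2L\cdot4\Phi}+\sum D.\qquad∎$$

## 7 Foreground-Background with Scouts (FB-S)

This section proves the following bound. Together with Proposition 6.1, it implies Theorem 3.1.

**Proposition 7.1.** $\mathbf E[T_{\text{FB-S}}]\le(1+O(\varepsilon))\Phi+\varepsilon^{-O(1)}L$.

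We regard the busy period as the first $\nu$ jobs of an infinite i.i.d. sequence. A job's *marks* are its size, estimate, scout status, and variable $U$. Let $\mathbf E_j$ denote expectation over the marks of job $j$, given all earlier marks and arrival times. The rules that apply to job $j$ are fixed by the time job $j-1$ arrives. The event $\{\nu\ge j\}$ is independent of the marks of jobs $j,j+1,\dots$.

### 7.1 Busy Periods below a Given Rank

Fix a rank $y>0$. Let $X_j^y$ be the amount of service job $j$ needs at ranks at most $y$, which we call its *$y$-work*. Ranks under FB-S never decrease. So the server works on $y$-work at rate 1 whenever any is present.

A job that finds no $y$-work on arrival starts a *$y$-period*. The period lasts until the $y$-work is next zero, and it may have length zero. The $y$-periods partition jobs $1,\dots,\nu$. For a $y$-period $I$, let $|I|$ be its length and $\#I$ its number of jobs. Let $T_j^y$ be the time from the arrival of job $j$ to the end of its $y$-period. This is nondecreasing in $y$, and $T_j\le T_j^y$ whenever $X_j^y=S_j$.

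For a quantity $f(I)$, define the norm
$$\|f\|=\Big(\mathbf E\Big[\sum_If(I)^2\Big]\Big/\mathbf E[\nu]\Big)^{1/2},$$
and let $Q(y)$ be the norm of $|I|$.

**Lemma 7.2.**

*(a) Suppose $X_j^y\le S_j\wedge x$ for all $j$, where $x$ is a constant. Fix $g>0$, call job $j$ bad if $\mathbf E_j[X_j^y]>1-g$, and let $\nu_{\rm bad}$ count the bad jobs $j\le\nu$. Then*
$$Q(y)\le\frac{\sqrt{\mathbf E[(S\wedge x)^2]}}g+2\sqrt{\frac{\mathbf E[\nu_{\rm bad}^2]}{\mathbf E[\nu]}}.$$

*(b) We have $\|\#I\|\le Q(y)+2$ and $\mathbf E[\sum_{j\le\nu}T_j^y]/\mathbf E[\nu]\le Q(y)^2/2+2Q(y)$.*

*(c) Let $\chi_j$ be an indicator determined by the marks and rules of job $j$, and let $\bar\chi_j=\mathbf E_j[\chi_j]$. Then*
$$\frac1{\mathbf E[\nu]}\,\mathbf E\Big|\sum_{j\le\nu}(\chi_j-\bar\chi_j)T_j^y\Big|\le2Q(y)\sqrt{\frac{\mathbf E[\sum_{j\le\nu}\bar\chi_j]}{\mathbf E[\nu]}}.$$

*Proof.* Each part uses a martingale on a single period $I=[t',t'']$.

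(a) Let $m(t)=\mathbf E_j[X_j^y]\le1$, where $j$ is the next job to arrive at time $t$. Let $Y_I(t)$ be the $y$-work arriving in $[t',t]$ minus $\int_{t'}^tm$. This is a martingale whose initial value and jumps are the $X_j^y$ for $j\in I$. By the martingale isometry and Wald's identity,
$$\|Y_I(t'')\|^2\le\mathbf E[(S\wedge x)^2].$$
The $y$-work arriving in $I$ equals $|I|$. So
$$Y_I(t'')=\int_I(1-m)\ge g\,(|I|-b(I)),$$
where $b(I)$ is the time in $I$ during which the next job is bad. Hence $Q(y)\le\|Y_I(t'')\|/g+\|b(I)\|$.

We have $\sum_Ib(I)^2\le b^2$, where $b$ is the total time in the busy period during which the next job is bad. This $b$ is the compensator of the number of bad arrivals after job 1. Their difference therefore has second moment at most $\mathbf E[\nu_{\rm bad}]\le\mathbf E[\nu_{\rm bad}^2]$. Thus $\mathbf E[b^2]\le4\mathbf E[\nu_{\rm bad}^2]$.

(b) Let $N_I(t)$ count the arrivals in $[t',t]$. The martingale $N_I(t)-(t-t')$ starts at 1 and has unit jumps, so its final value has norm 1. By Doob's inequality, its maximum absolute value has norm at most 2. Now use $\#I=N_I(t'')$, the identity $\sum_{j\in I}T_j^y=\int_IN_I(t)\,dt$, and Cauchy–Schwarz.

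(c) The sum $\sum_{j\in I}(\chi_j-\bar\chi_j)T_j^y$ is the integral over $I$ of the running sum of the $\chi_j-\bar\chi_j$. These are martingale differences with conditional variances at most $\bar\chi_j$. Apply Doob's inequality and Cauchy–Schwarz as in (b). ∎

### 7.2 FB-S Postpones Few Jobs

In Sections 7.2–7.4, fix $p\in(0,1]$ and let
$$y=x(\varepsilon p),\qquad D'=D(\varepsilon p/2).$$
For an epoch $k\ge2$, let $n=2^{k-2}$ and $\mu=\mu_k=\varepsilon^2pn$. We view epoch $k-2$ as $n$ i.i.d. points by setting the size of each non-scout to zero. Let $K$ be the number of these points with size above $y$. It is binomial with mean $\mu$.

Let $\chi_j=\mathbf 1(X_j^y<S_j)$ indicate that job $j$ is postponed beyond rank $y$. The total overspending of the budget is
$$\mathcal E=\sum_{j\le\nu}\big(\bar\chi_j-(1+6\varepsilon)p\big)^+.$$

**Lemma 7.3.** $\mathbf E[\mathcal E+\mathcal E^2]\lesssim p\,\mathbf E[\nu]$.

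*Proof.* A job is postponed only if $S>y$, which has probability $\varepsilon p$, or if it is caught by some $\tau_h$ with $\hat y_h>y$. No such $h$ exists if $k\le1$, if $K=0$, or if $A\le y$. Otherwise these $h$ are $1,\dots,K$. Each of them has $\tau_h\ge\sigma_K+y/M$, where $M=\lceil K^{1/4}\rceil$. So for $j$ in epoch $k$,
$$\bar\chi_j\le\varepsilon p+q,\qquad\text{where }q=\mathbf P[\sigma_K+y/M<S\le y]$$
and the rule $\sigma_K$ is held fixed.

Condition on which points exceed $y$. The other $n-K$ points remain i.i.d. Apply Lemma 5.5 to them to obtain $\Delta$, and set $\Delta=0$ if $K=0$. Then $\mathbf E[\Delta^4\mid K]\lesssim K$. If $A>y$, these points are uncensored, so $\sigma_K$ catches at most $K/\varepsilon$ of them. The lemma gives
$$(1-\varepsilon)(n-K)\,\varepsilon q\le K/\varepsilon+\Delta.$$
Since $q\le1$, it follows that $\mu q/p=\varepsilon^2nq\le(1+2\varepsilon)(K+\varepsilon\Delta)$. In all cases, then,
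$$\bar\chi_j\le(1+6\varepsilon)p+\frac{2p}{\mu}\,\Xi_k,\qquad\text{where }\Xi_k=(K-(1+\varepsilon)\mu)^++(\Delta-\mu)^+.$$
The variable $\Xi_k$ depends only on the marks of epoch $k-2$. In particular, it does not depend on the censoring.

If $\mu\le1$, then $\mathbf E[\Xi_k+\Xi_k^2]\lesssim\mathbf E[K^2]\lesssim\mu$. If $\mu>1$, then for $i\in\{1,2\}$,
$$\mathbf E[\Xi_k^i]\lesssim\frac{\mathbf E[(K-\mu)^6]}{(\varepsilon\mu)^{6-i}}+\frac{\mathbf E[\Delta^4]}{\mu^{4-i}}\lesssim\mu^{i-3}\le\frac1\mu.$$
So $\mathbf E[\Xi_k+\Xi_k^2]\lesssim\mu_k\wedge\mu_k^{-1}$. In particular, $\sum_k\mathbf E[\Xi_k]\lesssim1$.

Summing over jobs gives $\mathcal E\lesssim\sum_k\mathbf 1(\nu\ge2^{k-2})\,\Xi_k$. Expand the square, and in each cross term keep only the indicator with the smaller index. The remaining factors are independent. Therefore
$$\mathbf E[\mathcal E+\mathcal E^2]\lesssim\sum_k\mathbf P[\nu\ge2^{k-2}]\,\mu_k\lesssim p\,\mathbf E[\nu].\qquad∎$$

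### 7.3 FB-S Postpones Enough Work

**Lemma 7.4.** *For each $k\ge2$ there is an event $\mathcal B_k$, determined by the marks of epoch $k-2$, with $\mathbf P[\mathcal B_k]\lesssim(1+D')^4/\mu_k$ and the following property. If $\mathcal B_k$ does not occur and $A>y$, then every job $j$ of epoch $k$ has*
$$\mathbf E_j[X_j^y]\le1-(1-O(\varepsilon))\gamma(p).$$

*Proof.* If $\mu<32(1+D')^4/\varepsilon^8$, let $\mathcal B_k$ be the sure event. Otherwise let
$$h=\lfloor(1-\varepsilon)\mu\rfloor\ge(1-2\varepsilon)\mu,\qquad M=\lceil h^{1/4}\rceil\ge2D'/\varepsilon^2,\qquad d=y/M.$$
Apply Lemma 5.5 to all $n$ points. Let $\mathcal B_k$ be the event that one of the following fails:

- $h\le K\le2\mu$;
- fewer than $h$ points exceed $x(\varepsilon p/2)$, where the expected number is $\mu/2$;
- $\Delta\le\mu/M$.

Chebyshev's inequality handles the first two conditions, and the bound on $\mathbf E[\Delta^4]$ handles the third. So $\mathbf P[\mathcal B_k]\lesssim1/\mu$.

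Suppose all three hold and $A>y$. Write $\gamma=\gamma(p)$. Then $y<\hat y_h\le x(\varepsilon p/2)$. So the shift $s=\hat y_h/M$ satisfies
$$pd\le ps\le\frac{2D'\gamma(\varepsilon p/2)}{\varepsilon M}\le\varepsilon\gamma.\tag{3}$$

*Truncating at $y$.* Let $\theta_y(\sigma)=\mathbf P[S\wedge y>\sigma]$, and let $\hat\theta_y(\sigma)=C(\sigma)/(\varepsilon n)$ be its sample version. Let
$$G_y(\sigma)=\int_0^y\theta_y(\sigma+a)\,da=\mathbf E[(S\wedge y-\sigma)^+],$$
and define $\hat G_y$ from $\hat\theta_y$ in the same way. Lemma 5.5 compares $\theta_y$ with $\hat\theta_y$, with additive error $\Delta/(\varepsilon n)\le\varepsilon p/M$. Integrating over $a\in[0,y]$ and using (3), every rule $\sigma$ satisfies
$$\hat G_y(\sigma+d)\le(1+\varepsilon)G_y(\sigma)+\varepsilon\gamma,\qquad(1-\varepsilon)G_y(\sigma+d)\le\hat G_y(\sigma)+\varepsilon\gamma.\tag{4}$$
Since $A>y$, we also have
$$\hat G(\sigma\wedge y)=\varepsilon n\,\hat G_y(\sigma)+\sum_i(\hat s_i-y)^+,\qquad\hat C(\sigma\wedge y)\le\varepsilon n\,\hat\theta_y(\sigma)+K.\tag{5}$$

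*A feasible competitor.* Choose a rule $\tau^*$ with $\theta(\tau^*)\le p$ and $\delta+G(\tau^*)\ge(1-\varepsilon)\gamma$. Let $\tau'$ equal $\tau^*+d$ with probability $1-6\varepsilon$, and $\infty$ otherwise. By (5) and Lemma 5.5,
$$\frac{\hat C(\tau'\wedge y)}{\varepsilon n}\le(1-6\varepsilon)(1+2\varepsilon)p+2\varepsilon p\le(1-2\varepsilon)p\le\frac{h/\varepsilon}{\varepsilon n}.$$
So $\tau'\wedge y$ is feasible in step 2 of the policy. This gives $\hat G(\sigma_h\wedge y)\ge\hat G(\sigma_h)\ge\hat G(\tau'\wedge y)$. By (5),
$$\hat G_y(\sigma_h)\ge(1-6\varepsilon)\,\hat G_y(\tau^*+d).\tag{6}$$

*Returning to the true distribution.* We have $\hat\theta_y(\sigma_h)\le p$ and $\theta_y(\tau^*)\le p$. Shifting either rule by $t$ therefore reduces the corresponding saved work by at most $pt$. By (3) and (4),
$$(1+\varepsilon)G_y(\tau_h)\ge\hat G_y(\sigma_h+s+d)-\varepsilon\gamma\ge\hat G_y(\sigma_h)-3\varepsilon\gamma,$$
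$$\hat G_y(\tau^*+d)\ge(1-\varepsilon)G_y(\tau^*+2d)-\varepsilon\gamma\ge(1-\varepsilon)G_y(\tau^*)-3\varepsilon\gamma.$$
Combining these with (6) and $G_y(\tau^*)\le\gamma$ gives $G_y(\tau_h)\ge G_y(\tau^*)-O(\varepsilon)\gamma$. Adding $\mathbf E[(S-y)^+]$ to both sides gives
$$G(\tau_h\wedge y)\ge G(\tau^*)-O(\varepsilon)\gamma.$$
Since $\hat y_h>y$, a non-scout has $X_j^y\le S_j\wedge\tau_h\wedge y$. Therefore
$$1-\mathbf E_j[X_j^y]\ge\delta+(1-\varepsilon)G(\tau_h\wedge y)\ge(1-O(\varepsilon))\gamma.\qquad∎$$

### 7.4 The Cost of Learning

**Proposition 7.5.** *Let $W(p)=\sqrt p\,Q(x(\varepsilon p))$. Then*
$$W(p)\le(1+O(\varepsilon))\,w(p)+O(\varepsilon)\,w(p/\varepsilon^2)+R(p),$$
*where $0\le R(p)\lesssim(1\wedge w(p))+D'+D'^2$.*

*Proof.* Every job has $X_j^y\le S_j\wedge(y/\varepsilon^3)$. The second moment of this bound is at most $v(p)+py^2/\varepsilon^6$. Since $py\le2D'\gamma(p)/\varepsilon$,
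$$\sqrt{p\,\mathbf E[(S\wedge(y/\varepsilon^3))^2]}\le\gamma(p)\,\big(w(p)+2D'/\varepsilon^4\big).\tag{7}$$

*Case 1: $w(p)\le1$ and $D'\le1/2$.* Here no learning is needed. Non-scouts have $X_j^y\le S_j\wedge y$, so no job is bad for $g=\delta+(1-\varepsilon)\mathbf E[(S-y)^+]$. Apply (2) at quantile $\varepsilon p/2$ and age $x(\varepsilon p/2)\ge y$. This gives
$$(1-D')\,\gamma(\varepsilon p/2)\le\delta+\mathbf E[(S-y)^+].$$
Hence $g\ge\gamma(\varepsilon p/2)/4\ge\varepsilon\gamma(p)/8$. Lemma 7.2(a) and (7) give $W(p)\lesssim w(p)+D'$, as required.

*Case 2: otherwise.* Now $(1\wedge w(p))+D'\ge1/2$, so $R(p)$ can absorb any term that is $\lesssim(1+D')^2$. Take $g=(1-O(\varepsilon))\gamma(p)$ as in Lemma 7.4. By Lemma 7.2(a) and (7), it suffices to show
$$\sqrt{p\,\mathbf E[\nu_{\rm bad}^2]/\mathbf E[\nu]}\le O(\varepsilon)\,w(p/\varepsilon^2)+\varepsilon^{-O(1)}(1+D')^2.\tag{8}$$

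The jobs of an epoch are all bad or all not bad. Considering the last bad epoch that is reached gives
$$\nu_{\rm bad}^2\le4\sum_k4^k\,\mathbf 1(\nu\ge2^k\text{ and epoch }k\text{ is bad}).$$
Epoch $k$ can be bad only if $k\le1$, or $\mathcal B_k$ occurs, or its sample has $A\le y$. By independence, the first two causes contribute in expectation at most
$$20+4\sum_{k\ge2}4^k\,\mathbf P[\nu\ge2^{k-2}]\,\mathbf P[\mathcal B_k]\lesssim(1+D')^4\,\mathbf E[\nu]/p.$$

For the third cause, let $y'=2\varepsilon^3y$. A scout has $y'$-work $S\wedge2y$. If $A\le y$, then some scout of epoch $k-2$ still has $y'$-work when the last job of epoch $k-1$ arrives. So all $2^{k-1}$ jobs of epoch $k-1$ belong to one $y'$-period. The third cause therefore contributes at most $16\sum_I(\#I)^2$, where the sum is over $y'$-periods. By Lemma 7.2(b), this has expectation at most $16(Q(y')+2)^2\,\mathbf E[\nu]$.

It remains to bound $Q(y')$, which we do without relying on any rule. At rank $y'$, no job is bad for $g'=\delta+(1-\varepsilon)\mathbf E[(S-y')^+]$. Let $q=p/\varepsilon^2$. Since $y'\le y/2$,
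$$\mathbf E[(S-y')^+]\ge\varepsilon py/2=qy'/4.$$
Hence $\varepsilon py\le4g'$, and (2) gives $\gamma(q)\le10g'$. All jobs have $X_j^{y'}\le S_j\wedge2y$, and $\mathbf E[(S\wedge2y)^2]\le v(q)+4qy^2$. By Lemma 7.2(a),
$$\sqrt p\,Q(y')\le\frac{\sqrt{p\,v(q)}+2y\sqrt{pq}}{g'}\le10\,\varepsilon\,w(q)+8/\varepsilon^2.$$
This proves (8). ∎

### 7.5 Combining the Bounds

*Proof of Proposition 7.1.* For $\ell\ge0$, let $p_\ell=2^{-\varepsilon\ell}$ and $y_\ell=x(\varepsilon p_\ell)$. We use the index $\ell$ for the quantities defined above at $p_\ell$ and $y_\ell$.

A job's rank never exceeds the largest size seen in its busy period. Almost surely this is at most $y_\ell$ for some $\ell$, so $\chi_j^\ell=0$ for large $\ell$. Hence
$$T_j\le T_j^0+\sum_{\ell\ge0}\chi_j^\ell\,(T_j^{\ell+1}-T_j^\ell).$$
The differences are nonnegative, so we may substitute
$$\chi_j^\ell\le(1+6\varepsilon)p_\ell+\big(\bar\chi_j^\ell-(1+6\varepsilon)p_\ell\big)^++\big(\chi_j^\ell-\bar\chi_j^\ell\big).$$
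We bound the contribution of each of the three terms to (1).

- Summation by parts gives $T_j^0+\sum_{\ell\ge0}p_\ell(T_j^{\ell+1}-T_j^\ell)=(2^\varepsilon-1)\sum_{\ell\ge1}p_\ell T_j^\ell$. By Lemma 7.2(b), the first term and $T_j^0$ together contribute at most $(1+6\varepsilon)(2^\varepsilon-1)\sum_\ell p_\ell(Q_\ell^2/2+2Q_\ell)$.
- Summed over jobs, the second term at index $\ell$ is at most $\mathcal E_\ell$ times the length of the longest $y_{\ell+1}$-period. By Cauchy–Schwarz and Lemma 7.3, its contribution is $\lesssim\sqrt{p_\ell}\,Q_{\ell+1}$.
- Lemma 7.3 gives $\mathbf E[\sum_{j\le\nu}\bar\chi_j^\ell]\lesssim p_\ell\,\mathbf E[\nu]$. By Lemma 7.2(c), the third term at index $\ell$ contributes $\lesssim\sqrt{p_\ell}\,(Q_\ell+Q_{\ell+1})$.

Altogether,
$$\mathbf E[T_{\text{FB-S}}]\le(1+6\varepsilon)\,\frac{2^\varepsilon-1}2\sum_\ell W(p_\ell)^2+\varepsilon^{-O(1)}\sum_\ell W(p_\ell).\tag{9}$$

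The set $\{2^{\varepsilon i}:i\in\mathbb Z\}$ is a union of $1/\varepsilon$ grids of the kind in Lemma 6.2. It is preserved by multiplication by $\varepsilon/2$ and by $1/\varepsilon^2$. So Lemma 6.2 and Proposition 7.5 give
$$\sum_\ell\big(W(p_\ell)+R(p_\ell)^2\big)\lesssim L+\sqrt{L\Phi}.$$
Since $v/\gamma^2$ is nonincreasing, and $w$ vanishes on $[1,\infty)$,
$$\sum_\ell w(p_\ell/\varepsilon^2)^2=\sum_\ell w(p_\ell)^2\le\frac{2\Phi}{1-2^{-\varepsilon}}.$$
Apply Minkowski's inequality to Proposition 7.5, then use $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$. This yields
$$\sum_\ell W(p_\ell)^2\le(1+O(\varepsilon))\,\frac{2\Phi}{1-2^{-\varepsilon}}+\varepsilon^{-O(1)}\big(L+\sqrt{L\Phi}\big).$$
Substituting in (9) gives
$$\mathbf E[T_{\text{FB-S}}]\le(1+O(\varepsilon))\Phi+\varepsilon^{-O(1)}\big(L+\sqrt{L\Phi}\big).$$
Finally, $\varepsilon^{-O(1)}\sqrt{L\Phi}\le\varepsilon\Phi+\varepsilon^{-O(1)}L$. ∎

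## 8 Robustness, Graceful Degradation, and Noise

SRPT is a monotone policy for the instance with $Z=S$. Since $\gamma\le\Gamma$, Proposition 6.1 gives
$$\mathbf E[T_{\text{SRPT}}]\ge\frac12\int_0^1\frac{v(p)}{\Gamma(p)^2}\,dp.\tag{10}$$

*Proof of Theorem 3.2.* (a) Gittins ignores the estimate, so it is monotone.

(b) Let $\kappa=\alpha/\beta$ and $p\in(0,1)$. Let $J$ be the event that a job is among the top $p$ fraction by estimate, with ties broken by $U$. Let $z$ be the threshold estimate, and let $H=\{S>x(p/\kappa)\}$. We have $S\ge z/\alpha$ on $J$ and $S\le z/\beta$ off $J$. We also have $\mathbf P[J\setminus H]\ge\kappa\,\mathbf P[H\setminus J]$. Hence $\mathbf E[S\mathbf 1_J]\ge\mathbf E[S\mathbf 1_H]$.

Catching the jobs of $J$ at age 0 is a rule, so $\gamma(p)\ge\Gamma(p/\kappa)$. Also $v(p)\le v(p/\kappa)$. A change of variables and (10) give $\Phi\le\kappa\,\mathbf E[T_{\text{SRPT}}]$. Now apply Proposition 7.1.

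(c) In Proposition 5.1, divide the numerator and the denominator by $\bar F_z(a)$. For ordered estimates, the numerator is then nondecreasing in $z$ and the denominator is nonincreasing. An age that is reachable with estimate $z$ is also reachable with any larger estimate. So the rank is nondecreasing in $z$, and Gittins-E is monotone.

(d) Every benchmark satisfies $B\ge\mathbf E[T_{\text{SRPT}}]\ge L$, by Proposition 5.2.

(e) It suffices to show that $\mathbf E[T_{\text{SRPT}}]/L\to\infty$. As $\rho\to1$, our choice of time unit changes sizes by a bounded factor. Finite variance and Cauchy–Schwarz give $\mathbf E[S\mathbf 1(S>x(p))]=o(\sqrt p)$. So for every $\eta>0$ there is $p_0\le1/2$ such that $\Gamma(p)\le2\eta\sqrt p$ on $[\delta^2/\eta^2,p_0]$. By (10),
$$\mathbf E[T_{\text{SRPT}}]\ge\frac{v(1/2)}{8\eta^2}\,\big(2L+\ln(p_0\eta^2)\big).$$
Since $v(1/2)$ stays bounded away from zero and $\eta$ is arbitrary, the claim follows. ∎

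## 9 Conclusion

In an M/G/1 with atomless sizes and i.i.d. estimates, a scheduler can find out what its estimates are worth within the busy period in which it needs to know. FB-S matches the best monotone policy up to a factor $1+O(\varepsilon)$ and a logarithmic additive term. It is therefore robust to every error distribution, degrades gracefully under bounded errors, and is near-optimal under log-concave noise.

Several questions remain. We do not know whether the additive term can be made $o(L)$, which would extend Theorem 3.2(e) to all size distributions. We also do not know whether these guarantees can be combined with a ratio of $1+\varepsilon$ to SRPT at every load when estimates are accurate. Finally, a version of FB-S with small constants would be valuable in practice.

## References

1. Y. Azar, S. Leonardi, and N. Touitou. Distortion-oblivious algorithms for minimizing flow time. SODA, 2022.
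2. N. Bansal, B. Kamphorst, and B. Zwart. Achievable performance of blind policies in heavy traffic. *Mathematics of Operations Research*, 2018.
3. Z. Benomar and V. Perchet. Pareto-optimal non-clairvoyant scheduling with predictions. arXiv:2610.32503, 2026.
4. Y. Chen and J. Dong. Scheduling with service-time information: The power of two priority classes. arXiv:2105.10499, 2021.
5. M. Dell'Amico, D. Carra, and P. Michiardi. PSBS: Practical size-based scheduling. *IEEE Transactions on Computers*, 2016.
6. D. G. Down. Open problem: Size-based scheduling with estimation errors. *Stochastic Systems*, 2019.
7. N. Gast, B. Gaujal, and A. Obrecht. Scheduling jobs with unknown size distribution in a M/G/1 queue: The shifted empirical Gittins. arXiv:2606.24703, 2026.
8. A. Gupta, H. Kaplan, A. Lindermayr, J. Schlöter, and S. Yingchareonthawornchai. Better late than never: Online flow time scheduling with online estimates. arXiv:2609.07402, 2026.
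9. A. Gupta, A. Kumar, D. Panigrahi, and Z. Wang. An optimal online algorithm for robust flow time scheduling. SODA, 2026.
10. B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM*, 2000.
11. C. Liu, T. Lykouris, J. Shen, and A. Wierman. Sparse predict and demote: Optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.
12. M. Mitzenmacher. Scheduling with predictions and the price of misprediction. ITCS, 2020.
13. M. Mitzenmacher and R. Shahout. Queueing, predictions, and LLMs: Challenges and open problems. arXiv:2503.07545, 2025.
14. B. Moseley, H. Newman, K. Pruhs, and R. Zhou. Robust Gittins for stochastic scheduling. SIGMETRICS, 2025.
15. M. Purohit, Z. Svitkina, and R. Kumar. Improving online algorithms via ML predictions. NeurIPS, 2018.
16. S. Ramakrishna, A. Harlev, and Z. Scully. Empirical Gittins for data-driven M/G/1 scheduling with arbitrary job size distributions. SIGMETRICS, 2026.
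17. Z. Scully, I. Grosof, and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS*, 2020.
18. Z. Scully, I. Grosof, and M. Mitzenmacher. Uniform bounds for scheduling with job size estimates. ITCS, 2022. arXiv:2110.00633.
19. Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. WiOpt, 2021. arXiv:2111.10703.
20. Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. SOAP: One clean analysis of all age-based scheduling policies. *POMACS*, 2018.
21. Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. Simple near-optimal scheduling for the M/G/1. *POMACS*, 2020.
22. M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.
23. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
24. A. Wierman, M. Harchol-Balter, and T. Osogami. Nearly insensitive bounds on SMART scheduling. SIGMETRICS, 2005.

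## A Exact Consistency Excludes Robustness

In the appendices we no longer take $\lambda=1$.

**Proposition A.1.** *If a prior-free policy has $\mathbf E[T]=\mathbf E[T_{\text{SRPT}}]$ on every instance with $Z=S$, then its ratio to Gittins is unbounded over general instances.*

*Proof.* Let each job be *honest* or a *decoy* with equal probability. An honest job has $S=Z$ uniform on $[1,2]$. A decoy has $Z$ uniform on $[10,11]$ and, independently, $S$ uniform on $[\eta,2\eta]$, where $\eta$ is small. Choose $\lambda$ so that honest jobs have load $1-2\eta$. Then $1-\rho=\eta+2\eta^2$. First-come first-served has mean response time $O(1/\eta)$, and so does Gittins.

Consider also a lightly loaded instance in which decoys have $S=Z$. There the policy matches SRPT in mean. Since SRPT is optimal on every sample path, the policy almost surely minimizes the total response time of each busy period. It therefore gives no service to a decoy of age below 1 while an honest job is present. Otherwise, reordering the service of those two jobs would make the first completion strictly earlier and leave the second unchanged.

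Until a decoy reaches age $\eta$, the observations in the first instance are absolutely continuous with respect to those in the second, on bounded time intervals. So suppose a busy period of the first instance starts with an honest job. Then no decoy is served until the honest jobs first run out, at a time $H$ with $\mathbf E[H^2]=\Omega(\eta^{-3})$. The decoys that arrive in the meantime wait an expected total of $\lambda\mathbf E[H^2]/4$. By (1), $\mathbf E[T]=\Omega(\eta^{-2})$. ∎

## B The Need for Monotonicity

**Proposition B.1.** *Over general instances, every prior-free policy has unbounded ratio to Gittins-E.*

*Proof.* Let $S$ be exponential with mean 1, and let $1/\delta\ge2$ be an integer. Divide the sizes into $m$ equally likely intervals, where $m$ is a multiple of $1/\delta$. Let $Z$ be the label of the job's interval under a uniformly random permutation.

A policy that knows the permutation can give low nonpreemptive priority to the largest $\delta$ fraction of jobs. These jobs carry load at least $\rho\delta\ln(1/\delta)$. The two-class priority formula then bounds the mean response time by $1+2/(\delta\ln(1/\delta))$.

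Now fix a prior-free policy. Averaged over the permutation, the first $n$ jobs are within total variation distance $O(n^2/m)$ of jobs whose labels are independent of their sizes. With independent labels, the number in system is the M/M/1 birth-death chain whatever the policy does, and the mean response time is $1/\delta$. In (1), keep only busy periods with at most $n$ jobs and total response time at most $n$. Let $m\to\infty$ and then $n\to\infty$. It follows that, for some $m$ and some permutation, the policy has $\mathbf E[T]\ge1/(2\delta)$. The ratio is therefore $\Omega(\ln(1/\delta))$. ∎
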